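# Uncertainty Quantification at the Corners of a Canonical Graphon with Unknown Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—When node labels are unknown, confidence intervals for a canonical graphon based on degree sorting have been observed to fail near the boundary of the unit square. We ask where on the square the graphon can be learned most precisely, and find that it is at the corners. We consider one dense network on $n$ nodes from an $\alpha$-Hölder graphon with known $\alpha>1$. The graphon is bounded away from 0 and 1, and the derivative of its degree function is bounded away from zero. We determine, up to constants, the optimal length of a confidence interval at every point. It is $n^{-1/2}$ at each fixed point that is not a corner, and $n^{-\min\{\alpha/(\alpha+1),\,3/4\}}$ at the corners. Thus unknown labels do not slow the corner rate when $\alpha\le3$, and cap it at $n^{-3/4}$ when $\alpha>3$. For $\alpha>3$ we also find the exact efficiency bound at the two diagonal corners, and an asymptotically normal estimator that attains it.**

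***Index Terms*—boundary effects, canonical graphon, confidence intervals, efficiency bound, minimax rate.**

## I. Introduction

A graphon with a strictly increasing degree function is identifiable [1], so one can ask for confidence intervals for its values. Su, Hannig and Lee [2] construct fiducial intervals on a grid of blocks and justify them when the latent labels are known. With unknown labels they sort the nodes by degree, and their simulations show poor coverage in boundary blocks. They trace this to a bias that sorting cannot avoid, since the lowest observed degrees tend to belong to nodes whose degrees came out too low by chance.

This raises a question about the graphon itself. Is its boundary intrinsically harder to learn than its interior, and where on the square can it be known best? The corners are of particular interest. For instance, $g(1,1)$ is the limiting edge density among the best connected nodes, a population version of the rich-club coefficient [3].

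Existing theory does not answer this. Degree sorting is consistent under weak conditions [4], and has integrated squared error $O(\log n/n)$ under Lipschitz conditions [5]. The rates in [6], [7] concern integrated losses, and [7] isolates the error caused by sampling the labels. The intervals in [8] target edge probabilities between sampled nodes. Central limit theorems for the degree distribution [9], [10] work at scale $n^{-1/2}$ in the interior of its support. Rates faster than $n^{-1/2}$ are known for ordering the nodes when the graphon decays sharply at the edge of its support [11], a mechanism that is absent here.

For smooth dense graphons with a steadily increasing degree function, we find the optimal rate at every point, with no logarithmic gap. The rate improves as the point approaches a corner. With more than three derivatives it stops at $n^{-3/4}$, and we obtain the exact constant at $(0,0)$ and $(1,1)$. To our knowledge, both results are new.

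The exponent has a simple explanation. An interior label is a quantile of the degree distribution, and quantiles fluctuate by $n^{-1/2}$. The label 0 is an endpoint. Degrees carry noise of size $n^{-1/2}$, about $\sqrt n$ nodes lie within that distance of the endpoint, and together they locate it to within $n^{-1/2}\cdot n^{-1/4}$.

The closest earlier ideas come from endpoint estimation with independent noisy observations. Hall and Simar [12] study small noise, and Schneeweiss [13] treats a uniform law with normal errors. The scaling above and the constant $\Gamma$ below come from that simpler problem, and we claim no novelty for them there. Our preliminary endpoint estimator is an exponential analogue of the high-order moment method [14]. Weighting edges by likelihood scores follows the one-step approach of [15]. In a network, the noisy observations must first be constructed, they share edges, and the lower bound has to cover every use of the graph.

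Section II fixes the model and Section III describes the estimators. Section IV states the results, Section V concludes, and Section VI contains the proofs.

## II. A Review on Canonical Graphons

The labels $w_1,\dots,w_n$ are independent Uniform$(0,1)$ variables. Given the labels, the edges $A_{kl}=A_{lk}$, $k<l$, are independent Bernoulli$(g(w_k,w_l))$. Only $A$ is observed. The degree function is $d(u)=\int_0^1g(u,v)\,dv$.

Fix $\alpha>1$ and put $J=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the largest of the sup norms of the derivatives of $f$ of order at most $J$ and the $(\alpha-J)$-Hölder constants of those of order $J$.

**Definition 1.** (Regular canonical graphons) For $L\ge1$ and $0<\kappa\le1/8$, the class $\mathcal G$ consists of the symmetric $g$ with
$$\|g\|_\alpha\le L,\qquad \kappa\le g\le1-\kappa,\qquad d'\ge\kappa .$$

These are conditions of the same kind as in [9]. The class is compact in $C^J$. The map $g\mapsto1-g(1-\cdot,1-\cdot)$ preserves it and corresponds to complementing the graph, so results at $(0,0)$ transfer to $(1,1)$. The constants $\alpha,L,\kappa$ are treated as known.

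## III. Methodology

### A. Setup

Given a set $S$ of reference nodes and weights $c_l$, assign to a node $k\notin S$ the score
$$Y_k=\sum_{l\in S}c_lA_{kl}.\tag{1}$$
Given the labels of $S$, this is a noisy version of $x(w_k)$, where $x(w)=\sum_lc_lg(w,w_l)$. If $x$ is increasing, we can write $g(u,v)=f(x(u),x(v))$. We then estimate $f$ by regression and locate $x(u)$ and $x(v)$ separately. The following definition records what is needed of the scores.

**Definition 2.** (Score sample) A score sample consists of $m$ i.i.d. pairs $(w_k,Y_k)$, with $n/(2\log n)\le m\le n$ and $w_k$ uniform, such that
$$Y_k=x(w_k)+\epsilon_k,\qquad \epsilon_k=\sum_lc_l\{A_{kl}-p_l(w_k)\}.$$
The sum has at most $n$ terms, and given $w_k$ the $A_{kl}$ are independent Bernoulli$(p_l(w_k))$. The $x,c_l,p_l$ are nonrandom. For fixed constants $c,C>0$, each $p_l$ is $C$-Lipschitz and
$$|c_l|\le C/n,\quad \|x\|_\alpha\le C,\quad x'\ge c,\quad s^2(w):=n\operatorname{Var}(\epsilon_k\mid w_k=w)\ge c .$$

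We use the scales
$$h=n^{-1/(\alpha+1)},\qquad\tau_0=n^{-1/(2\alpha-1)},\qquad\tau=\max(h,\tau_0).$$

### B. Locating a label

To estimate $a=x(0)$, put
$$\ell(t)=\log\Big(\frac tm\sum_ke^{-t\sqrt n\,Y_k}\Big),\qquad \hat a=\frac{5\ell(1)-8\ell(2)+3\ell(3)}{2\sqrt n}.\tag{2}$$
The function $\ell$ is nearly quadratic. Its constant term involves the unknown density of the scores, its quadratic term involves the unknown noise variance, and (2) cancels both.

Let $\hat Q(u)$ be the $\lceil mu\rceil$-th smallest score. Define $\hat x(u)$ as follows.

- For $\tau\le u\le1/2$, set $\hat x(u)=\hat Q(u)$.
- For $u<\tau$, evaluate at $u$ the polynomial of degree at most $J$ through $(0,\hat a)$ and $(j\tau,\hat Q(j\tau))$, $1\le j\le J$.
- For $u>1/2$, apply these rules to $1-u$ and the scores $-Y_k$, and change the sign.

### C. Smoothing

Take two groups $\mathcal V_1,\mathcal V_2$ of scored nodes and two centers $y_1,y_2$. Put $Z_k=(Y_k-y_i)/h$ for $k\in\mathcal V_i$, and $W(z)=(1-|z|)_+$. Let $\hat f$ minimize
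$$\sum_{k\in\mathcal V_1,\,l\in\mathcal V_2}W(Z_k)W(Z_l)\{A_{kl}-F(Y_k,Y_l)\}^2\tag{3}$$
over polynomials $F$ of degree at most $J$ in each variable.

### D. Algorithm

*1) Estimation at an arbitrary point:* Take disjoint groups $S,\mathcal V_1,\mathcal V_2,\mathcal V_3$ of $m=\lfloor n/4\rfloor$ nodes, and use (1) with $c_l=1/m$. Compute $y_1=\hat x(u)$ and $y_2=\hat x(v)$ from $\mathcal V_3$. Return $\hat g(u,v)=\hat f(y_1,y_2)$, truncated to $[0,1]$.

*2) Efficient estimation at a corner:* Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define
$$\lambda=\phi/\Phi,\qquad\Gamma=\int_{\mathbb R}\phi^2/\Phi\approx0.903,$$
$$I(g)=\int_0^1\frac{\partial_1g(0,v)^2}{g(0,v)\{1-g(0,v)\}}\,dv,\qquad \psi_g(v)=\frac{\partial_1g(0,v)}{I(g)\,g(0,v)\{1-g(0,v)\}}.$$
By Cauchy–Schwarz, $I(g)\ge4\kappa^2$ on $\mathcal G$. Take disjoint groups $\mathcal V_0,\dots,\mathcal V_3$ of $m=\lfloor n/\log n\rfloor$ nodes, and let $\mathcal V$ contain the other $n'$ nodes.

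A) Compute $\hat g$ from the subgraph on $\mathcal V_0$. Let $\tilde g\in\mathcal G$ minimize the $L^1$ distance to $\hat g$, to within $1/n$, and let $\tilde d$ be its degree function. Let $D_k$ be the fraction of $\mathcal V_0\setminus\{k\}$ adjacent to $k$, and let $\tilde w_k$ minimize $|\tilde d(w)-D_k|$.

B) Call $k\notin\mathcal V_0$ *low* if $D_k\le\min_{l\in\mathcal V_0}D_l+1/\log n$. Let $S$ be the nodes of $\mathcal V$ that are not low, and put $c_l=\psi_{\tilde g}(\tilde w_l)/n$. Low nodes get the score (1). The other nodes of $\mathcal V_1,\mathcal V_2,\mathcal V_3$ get the score $+\infty$ and contribute zero to the sums in (2) and (3).

C) From $\mathcal V_3$ compute $\hat a$ and
$$\hat\nu=n^{1/3}\{\hat Q(n^{-1/3})-\hat a\},\qquad\hat\sigma^2=\tfrac12\sum_{l\in S}c_l^2(A_{kl}-A_{k'l})^2,$$
where $k,k'$ are the two nodes of $\mathcal V_3$ with the smallest $D$.

D) Update the endpoint by
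$$T=\sum_{k\in\mathcal V\setminus S}\lambda\Big(\frac{Y_k-\hat a}{\hat\sigma}\Big),\qquad a^*=\hat a-\frac{\hat\sigma}{\Gamma}\Big(\frac{\hat\nu\,T}{n'\hat\sigma}-1\Big).\tag{4}$$

E) Fit (3) with $y_1=y_2=\hat a$, and return $g^*=\hat f(a^*,a^*)$.

If a step is undefined, either algorithm returns $1/2$.

## IV. Theoretical Results

Put $\beta=\min(\alpha,2)$ and $b_n=n^{-\beta/2}\log^3n$. Since $\alpha>1$, we have $b_n=o(h^\alpha)$. All $O_P$ bounds are uniform over $\mathcal G$, over score samples with given constants, and over the target point.

**Lemma 1.** For a score sample, $\hat a-x(0)=O_P(n^{-1/4}m^{-1/2}+n^{-\beta/2})$.

**Lemma 2.** For a score sample and $n^{-1/2}\log^2n\le u\le1/2$, we have $\hat Q(u)-x(u)=O_P(\sqrt{u/m}+b_n)$.

**Lemma 3.** Let $\mathcal V_1,\mathcal V_2$ be independent score samples of size $m$ with the same $x$. Given their labels and scores, let the edges between them be independent Bernoulli$(g(w_k,w_l))$, with $g\in\mathcal G$. Let $P$ be the Taylor polynomial of degree $J$ of $f=g(x^{-1},x^{-1})$ at $(x(u),x(v))$. If $y_1,y_2$ are nonrandom and within $h/4$ of $x(u),x(v)$ respectively, then
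$$\sup_{|y-y_1|\le h,\ |y'-y_2|\le h}|\hat f(y,y')-P(y,y')|=O_P\big(h^\alpha+(mh)^{-1}\big).$$

The last lemma is the key to the lower bounds. Define
$$g_t(u,v)=g\big(t+(1-t)u,\ t+(1-t)v\big).\tag{5}$$
Sampling from $g_t$ is the same as sampling from $g$ with labels uniform on $[t,1]$. Let $\mathcal I_n(g)$ be the Fisher information about $t$ in the whole graph $A$ at $t=0$.

**Lemma 4.** If $\alpha>3$, then $\mathcal I_n(g)\le\{\Gamma\sqrt{I(g)}+o(1)\}\,n^{3/2}$ uniformly over $g\in\mathcal G$.

Let $\delta=\max\{\min(u,1-u),\min(v,1-v)\}$ be the distance from $(u,v)$ to the nearest corner, and put
$$r_n(\delta)=n^{-\frac{\alpha}{\alpha+1}}+n^{-3/4}+\min\Big\{\sqrt{\delta/n},\ \delta\,n^{-\frac{\alpha-1}{2\alpha-1}}\Big\}.\tag{6}$$

**Theorem 1.** Let $\alpha>1$. The following hold for all large $n$ and all $(u,v)\in[0,1]^2$, with constants and a threshold for $n$ that do not depend on $(u,v)$.

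(i) For each $\gamma\in(0,1)$ there is $C$ such that $\hat g(u,v)\pm Cr_n(\delta)$ covers $g(u,v)$ with probability at least $1-\gamma$ for every $g\in\mathcal G$.

(ii) There is $c>0$ with the following property. If an interval computed from $A$ covers $g(u,v)$ with probability at least $3/4$ for every $g\in\mathcal G$, then under $g^\circ(u,v)=(1+u+v)/4$ its length is at least $c\,r_n(\delta)$ with probability at least $1/4$.

Applied to fixed-length intervals around an estimator, part (ii) shows that $r_n$ is also the minimax estimation rate in probability. The table summarizes the rates at fixed points. Its first row is justified in Section VI-G.

| Setting | $1<\alpha\le3$ | $\alpha>3$ |
|---|---|---|
| Known labels, any point | $n^{-\alpha/(\alpha+1)}$ | $n^{-\alpha/(\alpha+1)}$ |
| Unknown labels, corner | $n^{-\alpha/(\alpha+1)}$ | $n^{-3/4}$ |
| Unknown labels, any other point | $n^{-1/2}$ | $n^{-1/2}$ |

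Formula (6) also describes the transition. For $\alpha=5$, the rate is $\sqrt{\delta/n}$ down to $\delta=n^{-1/9}$, then $\delta n^{-4/9}$ down to $\delta=n^{-11/36}$, and then $n^{-3/4}$.

For comparison, the corner average on a $K\times K$ grid has standard deviation of order $K/n$, and bias of order $1/K$ when $\partial_1g(0,0)\ne0$. As an estimator of $g(0,0)$ it cannot then improve on $n^{-1/2}$, even with the true labels.

**Theorem 2.** Let $\alpha>3$ and $g\in\mathcal G$, and put
$$\Sigma(g)=\frac{4\,\partial_1g(0,0)^2}{\Gamma\sqrt{I(g)}}.$$

(i) If $g^{(n)}\in\mathcal G$ converges uniformly to $g$, then under $g^{(n)}$,
$$n^{3/4}\{g^*-g^{(n)}(0,0)\}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma(g)).$$
If also $\partial_1g(0,0)\ne0$, the coverage of $g^*\pm z_{\gamma/2}\,\Sigma(\tilde g)^{1/2}n^{-3/4}$ tends to $1-\gamma$.

(ii) If $\min d'>\kappa$, then $g_t\in\mathcal G$ for small $t$, and
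$$\liminf_{H\to\infty}\ \liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{0\le t\le Hn^{-3/4}}\mathbb E_{g_t}\min\big\{n^{3/2}(\hat\theta-g_t(0,0))^2,\ 4L^2H^2\big\}\ \ge\ \Sigma(g),$$
where the infimum is over all estimators based on $A$.

By (i), $g^*$ attains the bound in (ii). The information $I(g)$ about a single label enters through its square root. More informative edges sharpen each score, but they also thin the layer of nodes that carry information about the endpoint. As an example, $I(g^\circ)=\frac14\log3$ and $\Sigma(g^\circ)\approx0.53$.

## V. Concluding Remarks

Over the class $\mathcal G$, the boundary is no harder to learn than the interior, and the corners are easier by a power of $n$. The nodes whose degrees are most distorted by selection are the ones that locate the endpoint, provided their scores are used jointly.

The results are asymptotic and frequentist, and we have not studied finite-sample performance. They do not cover sparse graphs, $\alpha\le1$, flat degree functions or unknown smoothness. The exact constant is proved only for $\alpha>3$ and the diagonal corners. Of the four test graphons in [2], only $(u+v)/2$ is covered, and only by the upper bound (Section VI-G).

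## VI. Technical Details

Throughout, $n$ is large and $\rho=n^{-1/2}\log n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Hoeffding's inequality gives $\mathbb P(|\epsilon_k|>t\mid w_k)\le2e^{-cnt^2}$. The function $s^2$ is bounded and Lipschitz.

We use the Berry–Esseen bounds in the following form [16]. For independent centered $X_l$ with total variance 1, the Kolmogorov and Wasserstein-1 distances from $\sum X_l$ to $\mathcal N(0,1)$ are at most $C\sum\mathbb E|X_l|^3$. For the standardized $\epsilon_k$ given $w_k$, this bound is $O(n^{-1/2})$.

### A. Proof of Lemma 1

Let $1\le t\le6$. Expanding the cumulant function of each summand of $\epsilon_k$ gives
$$\log\mathbb E(e^{-t\sqrt n\,\epsilon_k}\mid w_k=w)=t^2s^2(w)/2+O(n^{-1/2}).$$
Put $w=z/\sqrt n$. Then $s^2(w)=s^2(0)+O(z/\sqrt n)$ and
$$\sqrt n\{x(w)-a\}=x'(0)z+O(z^\beta n^{-(\beta-1)/2}).$$
Both $\sqrt n\{x(w)-a\}$ and $x'(0)z$ are at least $cz$. Using $|e^{-y}-e^{-y'}|\le|y-y'|e^{-\min(y,y')}$ and integrating over $z$, we obtain
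$$G(t):=\mathbb Ee^{-t\sqrt n(Y_k-a)}=\frac{e^{t^2s^2(0)/2}}{t\sqrt n\,x'(0)}\big\{1+O(n^{-(\beta-1)/2})\big\}.$$
For $t\le3$, the empirical version of $G(t)$ has relative variance at most $G(2t)/\{mG(t)^2\}=O(\sqrt n/m)$. Hence, for $t=1,2,3$,
$$\ell(t)=-\log\{\sqrt n\,x'(0)\}-t\sqrt n\,a+\tfrac12t^2s^2(0)+O_P\big(n^{1/4}m^{-1/2}+n^{-(\beta-1)/2}\big).$$
The coefficients $(5,-8,3)/2$ send $1,t,t^2$ to $0,-1,0$, which proves the lemma. ∎

### B. Proof of Lemma 2

For $w_0\in[\rho,1-\rho]$,
$$\mathbb P\{Y_k\le x(w_0)\}-w_0=\int_0^1\big[\mathbb P\{\epsilon_k\le x(w_0)-x(w)\mid w\}-1\{w\le w_0\}\big]\,dw .$$
The range $|w-w_0|>\rho$ contributes negligibly. On the rest, the Berry–Esseen bound and Taylor's theorem show that the conditional probability equals
$$\Phi\big(\sqrt n\,x'(w_0)(w_0-w)/s(w_0)\big)+O(\sqrt n\rho^\beta).$$
The main term minus the indicator is odd in $w-w_0$ and integrates to zero. Therefore $\mathbb P\{Y_k\le x(w_0)\}=w_0+O(b_n)$.

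Put $\Delta=\sqrt{u/m}+b_n=o(u)$ and $w_\pm=u\pm M\Delta$, with $M$ fixed and large. The empirical distribution function of the scores at $x(w_\pm)$ has mean $w_\pm+O(b_n)$ and variance at most $2u/m$. By Chebyshev's inequality, $x(w_-)<\hat Q(u)\le x(w_+)$ with probability $1-O(M^{-2})$. Since $x$ is Lipschitz, the lemma follows. ∎

### C. Proof of Lemma 3

Since $\alpha>1$ and $x'\ge c$, the norm $\|f\|_\alpha$ is bounded. Write $x_k=x(w_k)$, $z_k=(x_k-y_i)/h$ and $e(z)=(1,z,\dots,z^J)^\top$. The fit reproduces $P$. So, in the scaled variables, the coefficient matrix of $\hat f-P$ is $M_1^{-1}RM_2^{-1}$, where
$$M_i=\frac1{mh}\sum_{k\in\mathcal V_i}W(Z_k)e(Z_k)e(Z_k)^\top,$$
$$R=\frac1{(mh)^2}\sum_{k,l}W(Z_k)W(Z_l)e(Z_k)e(Z_l)^\top\{A_{kl}-P(Y_k,Y_l)\}.$$

The range of $x$ contains an interval of length $h/2$ within $3h/4$ of $y_i$. The density of $x_k$ is bounded above and below, and $\mathbb E(|\epsilon_k|\mid w_k)=o(h)$. Hence the smallest eigenvalue of $\mathbb EM_i$ is bounded below. The entries of $M_i$ have variance $O(1/(mh))$, so $\|M_i^{-1}\|=O_P(1)$.

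With probability tending to one, $\max|\epsilon_k|\le\rho\le h$. Then only the $O_P(mh)$ nodes with $|z_k|\le2$ contribute to $R$. Split $A_{kl}-P(Y_k,Y_l)$ into three terms.

(i) The term $A_{kl}-g(w_k,w_l)$ is conditionally centered and independent across pairs. It contributes $O_P(1/(mh))$.

(ii) The term $(f-P)(x_k,x_l)$ contributes $O_P(h^\alpha)$ by Taylor's theorem.

(iii) The remaining term is
$$P(x_k,x_l)-P(Y_k,Y_l)=-\epsilon_k\partial_1P(Y_k,Y_l)-\epsilon_l\partial_2P(Y_k,Y_l)+O(\rho^2),$$
and $\rho^2=o(1/(mh))$. The derivatives of $P$ are polynomials in $(Z_k,Z_l)$ with bounded coefficients. It therefore suffices to bound $(mh)^{-1}\sum_kB(Z_k)\epsilon_k$ for the Lipschitz functions $B(z)=W(z)z^j$.

Replacing $Z_k$ by $z_k$ costs at most
$$\frac{C}{mh^2}\sum_k\epsilon_k^2\,1\{|z_k|\le2\},$$
whose mean is $O(1/(nh))$. After the replacement the sum is centered, with variance $O(1/(nmh))$. Both errors are $O_P(1/(mh))$. ∎

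### D. Proof of Lemma 4

Let $p(A\mid w)$ be the likelihood given all labels. Under $g_t$, the probability of $A$ is $(1-t)^{-n}\int_{[t,1]^n}p(A\mid w)\,dw$. Its logarithmic derivative at $t=0$ is
$$n-\sum_k\mathbb E(\xi_k\mid A),\qquad \xi_k=\frac{p(A\mid w_k=0,w_{-k})}{\int_0^1p(A\mid w_k=w,w_{-k})\,dw}.$$
Conditional expectation reduces variance, so
$$\mathcal I_n(g)\le n\,\mathbb E\xi_1^2+n^2|\operatorname{Cov}(\xi_1,\xi_2)|.\tag{7}$$
Write $\mathbb E_0$ for expectation given $w_1=0$. For every function $F$ of $(A,w_{-1})$ we have $\mathbb E(\xi_1F)=\mathbb E_0F$. In particular $\mathbb E\xi_1=1$ and $\mathbb E\xi_1^2=\mathbb E_0\xi_1$.

*(i) The diagonal term.* Given $w_1=w$, the pairs $(w_l,A_{1l})$, $l\ge2$, are i.i.d. Let $\Lambda(w)$ be their likelihood ratio against $w=0$. Then $\xi_1=1/\int_0^1\Lambda$, so for $1\le M\le\sqrt n$,
$$\xi_1/\sqrt n\le R_M:=\Big(\int_0^M\Lambda(s/\sqrt n)\,ds\Big)^{-1}.$$
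Each factor of $\Lambda(w)$ has mean one, is bounded below, and differs from one by $O(w)$. Hence $\mathbb E_0\Lambda(w)^{-2}\le(1+Cw^2)^n$. Jensen's inequality gives
$$\mathbb E_0R_M^2\le\mathbb E_0R_1^2\le C,\qquad \mathbb E_0\xi_1^2\le Cn.\tag{8}$$

By compactness it suffices to argue along a convergent sequence in $\mathcal G$, with $I(g)\to I$. Each log likelihood term has three bounded derivatives in $w$. Taylor's theorem gives, uniformly on $[0,M]$,
$$\log\Lambda(s/\sqrt n)=s\sqrt I\,Z_n-s^2I/2+o_P(1),\qquad Z_n\xrightarrow{\mathcal D}Z\sim\mathcal N(0,1).$$
By (8), $\mathbb E_0R_M$ converges to the mean of the limit of $R_M$. Now let $M\to\infty$. Since $\int_0^\infty e^{s\sqrt IZ-s^2I/2}ds=1/\{\sqrt I\lambda(Z)\}$, dominated convergence yields
$$\limsup\,n^{-1/2}\,\mathbb E\xi_1^2\le\sqrt I\,\mathbb E\lambda(Z)=\Gamma\sqrt I .\tag{9}$$

*(ii) The covariance.* For $k=1,2$, define $\xi_k^-$ like $\xi_k$, but using only $(w_l,A_{kl})_{l\ge3}$. Let $\Pi_k$ be the posterior law of $w_k$ given these variables, and $\bar w_k$ its mean.

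The law of $\xi_2^-$ does not depend on $w_1$, so $\mathbb E\xi_1\xi_2^-=\mathbb E_0\xi_2^-=1$. Likewise $\mathbb E\xi_1^-\xi_2=1$. Given $(w_l)_{l\ge3}$, the pairs $(\xi_k^-,\bar w_k)$, $k=1,2$, are i.i.d. and $\xi_k^-$ has mean one. Thus $\mathbb E\xi_1^-\xi_2^-=1$, and
$$\operatorname{Cov}(\xi_1,\xi_2)=\mathbb E(\xi_1-\xi_1^-)(\xi_2-\xi_2^-).$$
Let $\chi(w)\ge\kappa$ be the probability of the observed $A_{12}$ given $w_1=w$ and $w_2$. It is $L$-Lipschitz, and $\xi_1=\xi_1^-\chi(0)/\int\chi\,d\Pi_1$. Hence $|\xi_1-\xi_1^-|\le C\xi_1^-\bar w_1$, and the same holds for node 2. By conditional independence, a change of measure and Jensen's inequality,
$$|\operatorname{Cov}(\xi_1,\xi_2)|\le C\,\mathbb E\big[\mathbb E\{\xi_1^-\bar w_1\mid(w_l)_{l\ge3}\}^2\big]\le C\,\mathbb E_0\bar w_1^2 .$$

Put $\eta=n^{-1/3}$. Let $B$ be the event that $(n-2)^{-1}\sum_{l\ge3}A_{1l}>d(0)+\kappa\eta/2$. By Hoeffding's inequality, $B$ has negligible probability given $w_1=0$, and so does $B^c$ given $w_1=w\ge\eta$. With $\Lambda^-$ the likelihood ratio that omits node 2,
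$$\bar w_1^2\le\eta^2+\Pi_1(\eta,1]\le\eta^2+1_B+1\{\xi_1^->n\}+n1_{B^c}\int_\eta^1\Lambda^-(w)\,dw .$$
The second and fourth terms have negligible $\mathbb E_0$-mean. The third has mean $O(1/n)$, because (8) also holds for $\xi_1^-$. So the covariance is $O(n^{-2/3})$. Together with (7) and (9), this proves the lemma. ∎

### E. Proof of Theorem 1

*Part (i).* Condition on the labels of $S$. We have $\|x\|_\alpha\le L$. Hoeffding's inequality on a finite grid and equicontinuity of $\partial_1g$ give $\|x'-d'\|_\infty=o_P(1)$. So, with probability tending to one, $\mathcal V_1,\mathcal V_2,\mathcal V_3$ are independent score samples. We claim that
$$\hat x(u)-x(u)=O_P\big(r_n(\min(u,1-u))\big).\tag{10}$$
The pairs $(1-w_k,-Y_k)$ also form a score sample, so assume $u\le1/2$. The minimum in (6) equals $\sqrt{\delta/n}$ for $\delta\ge\tau_0$, and $\delta\tau_0^{\alpha-1}$ otherwise. For $u\ge\tau$, (10) therefore follows from Lemma 2.

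Let $u<\tau$. The Lagrange weight of the node $0$ is $O(1)$, and those of the nodes $j\tau$, $j\ge1$, are $O(u/\tau)$. Interpolation reproduces the Taylor polynomial of $x$ at 0, whose remainder at $w$ is $O(w^\alpha)$. Lemmas 1 and 2 give
$$\hat x(u)-x(u)=O_P\Big(n^{-3/4}+b_n+\frac u\tau\big(\sqrt{\tau/n}+\tau^\alpha\big)\Big).$$
Since $\tau\ge\tau_0$, we have $\sqrt{\tau/n}\le\tau^\alpha$. The last term is thus $O(h^\alpha)$ if $\tau=h$, and $O(u\tau_0^{\alpha-1})$ if $\tau=\tau_0$. This proves (10).

Now $r_n=O(n^{-1/2})=o(h)$, so Lemma 3 applies conditionally on the scores of $\mathcal V_3$. Since $1/(nh)=h^\alpha$,
$$\hat g(u,v)-g(u,v)=P(\hat x(u),\hat x(v))-P(x(u),x(v))+O_P(h^\alpha)=O_P(r_n(\delta)).$$

*Part (ii).* Swapping the coordinates and complementing the graph preserve $\mathcal G$ and $g^\circ$. So assume $\delta=u\le1/2$. Any symmetric $\bar g$ with $\|\bar g-g^\circ\|_\alpha\le1/8$ lies in $\mathcal G$.

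For each term of (6) we construct $\bar g\in\mathcal G$ such that $\bar g(u,v)-g^\circ(u,v)$ is at least a constant times that term, and the two laws of $A$ are within $1/4$ in total variation. Under $g^\circ$, the interval then contains both values with probability at least $1-\frac14-\frac14-\frac14$. Choosing the largest term finishes the proof. Below, $c_0$ is a small constant.

(a) Let $B\ge0$ be smooth and supported in $[-1,1]$, with $B(0)=1$. Put
$$\bar g(s,t)=g^\circ(s,t)+c_0h^\alpha\Big\{B\big(\tfrac{s-u}h\big)B\big(\tfrac{t-v}h\big)+B\big(\tfrac{s-v}h\big)B\big(\tfrac{t-u}h\big)\Big\}.$$
The perturbation has norm $O(c_0)$ and is at least $c_0h^\alpha$ at $(u,v)$. Even with the labels revealed, the Kullback–Leibler divergence is $O(n^2h^2c_0^2h^{2\alpha})=O(c_0^2)$. Pinsker's inequality bounds the total variation.

(b) Let $B\ge0$ be smooth on $[0,\infty)$, with $B(z)=z$ on $[0,1]$ and $B=0$ on $[2,\infty)$. Put
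$$b=\max(u,\tau_0),\qquad\varepsilon=c_0/\sqrt{nb},\qquad\omega(s)=s+\varepsilon bB(s/b),$$
and $\bar g=g^\circ(\omega,\omega)$. Then $\omega$ is a diffeomorphism of $[0,1]$, and $\|\bar g-g^\circ\|_\alpha=O(\varepsilon b^{1-\alpha})=O(c_0)$ because $b\ge\tau_0$. The difference at $(u,v)$ is at least $\varepsilon u/4$, which is $c_0/4$ times the minimum in (6).

Sampling from $\bar g$ is sampling from $g^\circ$ with labels $\omega(w_k)$. By data processing and $\int(\omega'-1)=0$, the divergence is at most
$$-n\int_0^1\log\omega'\le n\int_0^1(\omega'-1)^2=O(n\varepsilon^2b)=O(c_0^2).$$

(c) The term $n^{-3/4}$ matters only when $\alpha>3$. Take $\bar g=g^\circ_t$ from (5), with $t=c_0n^{-3/4}$. The difference at $(u,v)$ is $t(2-u-v)/4\ge t/8$.

Since $(g_s)_{s'}=g_{s+(1-s)s'}$, the information at the parameter value $s$ in the family (5) is
$$(1-s)^{-2}\,\mathcal I_n(g_s).\tag{11}$$
Total variation is at most half the integral of the square root of the information. By Lemma 4 it is $O(tn^{3/4})=O(c_0)$. ∎

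### F. Proof of Theorem 2

*Part (i).* Write $g$ for $g^{(n)}$. All bounds are uniform over $\mathcal G$, and $I$ and $\Sigma$ are continuous on $\mathcal G$. We work on events whose probability tends to one.

*Step 1: the scores.* Theorem 1(i) and boundedness give $\mathbb E\|\hat g-g\|_{L^1}\to0$. By compactness, $\|\tilde g-g\|_{C^1}=o_P(1)$.

Let $\mathcal F_0$ be generated by the labels and edges within $\mathcal V_0$. By Hoeffding's inequality on a grid, $m^{-1}\sum_{l\in\mathcal V_0}g(\cdot,w_l)$ is uniformly within $n^{-0.4}/2$ of $d$. A second application gives $\max_k|D_k-d(w_k)|\le n^{-0.4}$. Hence $\max_k|\tilde w_k-w_k|=o_P(1)$, and the threshold for being low is $d(0)+1/\log n+O(n^{-0.4})$.

Let $q(w)$ be the probability that a node is low, given $\mathcal F_0$ and its label $w$. Then $1-q(w)$ is negligible for $w\le c/\log n$, and $q(w)$ is negligible for $w\ge C/\log n$. So $\bar q=\int_0^1q$ is of order $1/\log n$. The number of low nodes in $\mathcal V$ is $N=n'\bar q\{1+O(n^{-0.4})\}$.

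Now condition on $\mathcal F_0$, the set $S$, its labels, and its edges to $\mathcal V_0$. The $c_l$ and the function $x(w)=\sum_{l\in S}c_lg(w,w_l)$ are then fixed. The low nodes of $\mathcal V$ have i.i.d. labels with density $q/\bar q$, and $\mathcal V_1,\mathcal V_2,\mathcal V_3$ have i.i.d. uniform labels. Given the labels, their edges to $S$ are independent Bernoulli variables, independent of their edges to $\mathcal V_0$.

Put $a=x(0)$, $\nu=x'(0)$ and $\sigma^2=s^2(0)/n$. The set $S$ omits only $o_P(n)$ nodes, and $\max_l|nc_l-\psi_g(w_l)|=o_P(1)$. The law of large numbers gives
$$\nu=1+o_P(1),\qquad n\sigma^2=1/I(g)+o_P(1).\tag{12}$$
Consequently $x'\ge1/2$ on a fixed interval $[0,2\eta]$. Also $s^2(w)\ge\kappa(1-\kappa)\,n\sum c_l^2\ge c$ for all $w$.

*Step 2: the preliminary estimates.* The function $x$ need not be increasing beyond $2\eta$. Define $\bar x$ by $\bar x(0)=a$ and $\bar x'=Bx'+1-B$. Here $B$ is a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,\eta]$ and 0 beyond $2\eta$. The variables $\bar Y_k=\bar x(w_k)+\epsilon_k$ form score samples on $\mathcal V_1,\mathcal V_2,\mathcal V_3$.

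Low nodes have $\bar Y_k=Y_k$, and the others have $\bar Y_k\ge a+c/\log n$. So using $\bar Y$ in place of $Y$ leaves $\hat Q(n^{-1/3})$ and $\hat f$ unchanged, and changes $\hat a$ negligibly. Lemmas 1–3 therefore apply. The first two give
$$\hat a-a=O_P(n^{-3/4}\sqrt{\log n}),\qquad\hat\nu-\nu=O_P(n^{-1/3}\sqrt{\log n}).$$

The nodes $k,k'$ in step C have labels $O(n^{-0.4})$ and were selected without using their edges to $S$. Given the selection and their labels, $\hat\sigma^2$ has mean $\sigma^2+O(n^{-1.4})$ and variance $O(n^{-3})$. With $\zeta=(\hat a-a)/\hat\sigma$, we may thus assume
$$|\hat\nu-\nu|\le n^{-0.3},\qquad|\hat\sigma/\sigma-1|\le Cn^{-0.4},\qquad|\zeta|\le n^{-0.2}.\tag{13}$$
From now on, condition also on the labels of $\mathcal V_3$ and its edges to $\mathcal V_0\cup S$.

*Step 3: the update.* Let $U=(Y_k-\hat a)/\hat\sigma$ for a low node of $\mathcal V$. We claim that for $j=1,2,3$,
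$$\bar q\,\mathbb E\lambda(U)^j=\frac\sigma\nu\Big\{\int\lambda(z)^j\Phi(z+\zeta)\,dz+O(n^{-1/3})\Big\}.\tag{14}$$
We use the standard bounds $|\lambda'|\le1$, $\lambda(z)\le1+|z|$, and $\lambda(z)\le2\phi(z)$ for $z\ge0$.

The left side of (14) is $\int_0^1q(w)\,\mathbb E\{\lambda(U)^j\mid w\}\,dw$, and $\lambda(U)=O(\sqrt n)$ always. For $w>\eta$, $q(w)$ is negligible. For $\rho<w\le\eta$, we have $U\ge c\log n$ outside an event of negligible probability. Both ranges therefore contribute negligibly.

For $w\le\rho$, $1-q(w)$ is negligible. The Wasserstein bound and (13) give a coupling with $Z\sim\mathcal N(0,1)$ such that
$$\mathbb E\big|U-(\nu w/\sigma+Z-\zeta)\big|=O(n^{-0.4}\log n).$$
Outside an event of negligible probability both variables are $O(\log n)$, and on that range $\lambda^j$ has Lipschitz constant $O(\log^2n)$. Replacing $U$ by $\nu w/\sigma+Z-\zeta$ thus changes the integral by $O(\sigma n^{-0.4}\log^4n)$. The Gaussian integral can be extended to all $w>0$ at negligible cost. Finally,
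$$\int_0^\infty\mathbb E\lambda(y+Z-\zeta)^j\,dy=\int\lambda(z)^j\Phi(z+\zeta)\,dz,$$
which proves (14).

The integral in (14) is $1+\Gamma\zeta+O(\zeta^2)$ for $j=1$, $\Gamma+o(1)$ for $j=2$, and $O(1)$ for $j=3$. The statistic $T$ is a sum of $N$ conditionally i.i.d. terms, so
$$\mathbb ET=\frac{n'\sigma}\nu\{1+\Gamma\zeta+O(n^{-1/3})\},\qquad\operatorname{Var}T=\frac{n'\sigma}\nu\{\Gamma+o(1)\}.$$
Its Lyapunov ratio is $O((n\sigma)^{-1/2})\to0$. By (13),
$$\frac{\hat\nu\,T}{n'\hat\sigma}-1=\Gamma\zeta+\sqrt{\frac{\Gamma\nu}{n\sigma}}\,Z_n+o_P(n^{-1/4}),\qquad Z_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$
In (4), the term $\Gamma\zeta$ cancels the error $\hat a-a=\hat\sigma\zeta$. Using (12), we obtain
$$n^{3/4}(a^*-a)=-\{\Gamma\sqrt{I(g)}\}^{-1/2}Z_n+o_P(1).$$

*Step 4: the graphon value.* The error in Lemma 3 is $O_P(n^{-\alpha/(\alpha+1)}\log n)$, which is $o_P(n^{-3/4})$ because $\alpha>3$. That bound is uniform on the window, so it holds at $(a^*,a^*)$. By the symmetry of $g$,
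$$g^*-g(0,0)=\frac{2\,\partial_1g(0,0)}{\nu}(a^*-a)+o_P(n^{-3/4}).$$
This gives the limit law. The coverage statement follows because $\Sigma(\tilde g)$ is consistent.

*Part (ii).* Passing from $g$ to $g_t$ does not increase the Hölder norm or enlarge the range. The derivative of the degree function of $g_t$ tends uniformly to $d'$. Hence $g_t\in\mathcal G$ for small $t$.

Put $t_n=Hn^{-3/4}$ and $\theta(t)=g(t,t)$. Truncate $\hat\theta$ to $\theta([0,t_n])$, an interval of length at most $2Lt_n$. The squared error of the truncated estimator $\bar\theta$, multiplied by $n^{3/2}$, is at most the loss in the theorem.

Give $t$ the prior density $(2/t_n)\sin^2(\pi t/t_n)$ on $[0,t_n]$, whose Fisher information is $4\pi^2/t_n^2$. The van Trees inequality [17] states that the Bayes risk $\mathbb E\{\bar\theta-\theta(t)\}^2$ is at least $\{\mathbb E\theta'(t)\}^2$ divided by the sum of the prior information and the average model information. Its regularity conditions hold because the sample space is finite and the probabilities are positive and continuously differentiable in $t$. By (11) and Lemma 4,
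$$n^{3/2}\,\mathbb E\{\bar\theta-\theta(t)\}^2\ge\frac{4\,\partial_1g(0,0)^2+o(1)}{\Gamma\sqrt{I(g)}+4\pi^2/H^2+o(1)}.$$
Let $n\to\infty$ and then $H\to\infty$. ∎

### G. Remark

With known labels, the rate is $n^{-\alpha/(\alpha+1)}$ at every point. Construction (a) gives the lower bound. The proof of Lemma 3 does not use $s^2\ge c$, so it gives the upper bound with $Y_k=w_k$.

The proof of Theorem 1(i) uses $\kappa\le g\le1-\kappa$ only to ensure $s^2\ge c$. By the uniform law of large numbers, it is enough that $0\le g\le1$ and $\inf_u\int_0^1g(u,v)\{1-g(u,v)\}\,dv\ge\kappa$. This weaker condition admits $g(u,v)=(u+v)/2$.
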